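# On the Generic Identifiability of Hierarchical Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** A hierarchical index model builds a regression function from unknown multivariate ridge functions, each applied to linear combinations of the predictors and of earlier outputs. Suppose that every output is used, no index space is contained in another, and the ridge functions are sufficiently smooth and generic. We show that, among sufficiently smooth models of bounded size, every other representation that is no more complex has the same architecture and, up to changes of basis, the same weights. The depth, the width and the numbers of arguments are arbitrary. The ridge functions are locally identifiable up to affine changes if and only if a linear system determined by the weights has no nonzero solution. For compositions along a directed acyclic graph, the same assumptions identify the graph, and we determine exactly when the hidden variables are identifiable. We also show that generic Kolmogorov–Arnold networks of any depth and any widths of at least two are locally identifiable. Genericity means that the derivatives at one point avoid an algebraic hypersurface. The hypersurface and the required smoothness depend only on the size bound, but are not given explicitly.

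**Key words and phrases:** Additive index model, differential algebra, hierarchical composition model, identifiability, Kolmogorov–Arnold network, multi-index model.

## 1. Introduction

A hierarchical index model expresses the regression function $f(\mathbf x)=E(Y|\mathbf x)$, $\mathbf x\in\mathbf R^p$, through $M$ units. Unit $j$ forms an index $u_j\in\mathbf R^{k_j}$ and returns an output $y_j\in\mathbf R^{m_j}$, where $k_j,m_j\ge1$:

$$u_j=A_jz,\qquad y_j=h_j(u_j),\qquad f=\mu+A_{M+1}z. \tag{1.1}$$

Here $z=(\mathbf x',y_1',\dots,y_M')'\in\mathbf R^d$, and $A_jz$ involves only $\mathbf x,y_1,\dots,y_{j-1}$. We call the matrices $A_j$ the weights, the maps $h_j$ the ridge functions, and the list of pairs $(k_j,m_j)$ the architecture. All three are unknown.

When $k_j=m_j=1$ and the indices involve only $\mathbf x$, (1.1) is the additive index model of projection pursuit regression (Friedman and Stuetzle (1981)). Models with a common value of $k_j$ include the hierarchical interaction models of Bauer and Kohler (2019). If every index is a subvector of $z$, then $f$ is a composition of low-dimensional functions along a directed acyclic graph, as in Schmidt-Hieber (2020) and Kohler and Langer (2021). Units with one argument and several outputs give the Kolmogorov–Arnold networks of Liu et al. (2024). Much of the statistical theory of deep learning assumes structure of this kind and estimates only $f$. To interpret the graph, the weights or the hidden variables, one needs to know that $f$ determines them.

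For the additive index model, Horowitz (1998) asked for useful identifying restrictions. Yuan (2011) showed that, with a convention on linear terms, it suffices to have linearly independent indices and at most one quadratic ridge function. Related results on one layer are due to Khatri and Rao (1968), Diaconis and Shahshahani (1984) and Pinkus (2013).

For several layers, most results concern a known univariate activation function; see Fefferman (1994), Vlačić and Bölcskei (2021), Shahverdi, Marchetti and Kohn (2025) and Kohn et al. (2026). With unknown functions, Fronzi (2026a, 2026b) identifies Kolmogorov–Arnold networks with one hidden layer of $m$ nodes when $p\ge2m$, under explicit nondegeneracy conditions, and also treats $m=2$, $p=3$. He conjectures that $p\ge3$ suffices generically. For multivariate functions, trees that use each predictor once can be analyzed through ratios of partial derivatives (Leontief (1947); Farhoodi et al. (2019)). This device is lost when variables are reused. For general graphs, Filom, Kording and Farhoodi (2020) obtain differential equations that $f$ must satisfy.

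We prove an identifiability theorem for (1.1) that allows multivariate and vector-valued ridge functions, reuse of variables, and any depth and width. It requires that all outputs be used, that no index space contain another, and that the ridge functions be sufficiently smooth and generic. When the $k_j$ are equal, the resulting conditions on the weights are also necessary. The price of this generality is that neither the exceptional set of ridge functions nor the order of smoothness is explicit. The theorem therefore does not decide the case of a particular function such as $\tanh$, and it does not replace the explicit criteria of Yuan and Fronzi where those apply.

Section 2 states the results. Section 3 applies them to the selection of a model from data. Section 4 contains the main proofs.

## 2. Identifiability

Some restriction on a competing representation is needed, because $f$ is itself a single unit with $p$ arguments, and superfluous units can always be inserted. The *size* of a model is $\max(d,k_1,\dots,k_M)$. Let $N_k=\sum_{j:k_j=k}m_j$ be the number of scalar functions of $k$ arguments that it uses. We order the models of size at most $s$ by comparing their *complexities*

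$$(N_s,N_{s-1},\dots,N_1,M)$$

lexicographically. Functions with more arguments thus count first. The last entry only penalizes splitting a vector-valued unit into pieces.

Let $E_0z=\mathbf x$ and $E_jz=y_j$, and mark the ingredients of a second model by tildes. Two models have *equivalent weights* if, after the units of the second are relabeled, the architectures agree and

$$E_0C=E_0,\quad E_jC=T_jE_j+B_jA_j,\quad \tilde A_jC=\Lambda_jA_j,\quad \tilde A_{M+1}C=A_{M+1} \tag{2.1}$$

for $j=1,\dots,M$, with some matrices $C$ and $B_j$ and some invertible matrices $T_j$ and $\Lambda_j$. The matrix $C$ is then block triangular and invertible. This ambiguity is unavoidable. If $E_0b=0$, the ridge functions defined by

$$\tilde h_j(\Lambda_ju+\tilde A_jb)=T_jh_j(u)+B_ju+E_jb \tag{2.2}$$

give $\tilde z=Cz+b$, and hence the same $f$ once $\mu$ is adjusted. One has only changed the basis of each index and each output, and moved a linear part of each ridge function into the weights.

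Two more notions are needed. The *index space* $P_j(\mathbf x)\subset\mathbf R^p$ is the span of the gradients of the components of $u_j$ at $\mathbf x$. A *quadratic symmetry* of the weights is a map $q:\mathbf R^d\to\mathbf R^d$, with quadratic forms as components, such that

- $E_0q=0$ and $A_{M+1}q=0$;
- for $1\le j\le M$, $A_jq(z)$ depends only on $A_jz$, and $E_jq(z)$ depends only on $(A_jz,E_jz)$.

These are linear equations in the coefficients of $q$, and they do not involve the ridge functions.

**Theorem 1.** *For every $s$ there are an integer $R$ and nonzero integer polynomials $\Delta_{k,m}$, $k,m\le s$, in the derivatives of orders $1,\dots,R$ of a map from $\mathbf R^k$ to $\mathbf R^m$, with the following property. Consider a model of size at most $s$ with $C^R$ ridge functions, and a point $\mathbf x_0$. Assume that, for each $j\le M$,*

(I) *the matrix obtained by stacking $A_{j+1}E_j',\dots,A_{M+1}E_j'$ has rank $m_j$;*

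(II) *$P_j(\mathbf x_0)$ has dimension $k_j$ and is not contained in $P_l(\mathbf x_0)$ for any $l\ne j$;*

(III) *$\Delta_{k_j,m_j}$ does not vanish at the derivatives of $h_j$ at $u_j(\mathbf x_0)$.*

*Call a second model a competitor if it has size at most $s$, is no more complex than the first, has $C^R$ ridge functions, and has the same regression function near $\mathbf x_0$. Then the following hold.*

(a) *Every competitor has the same architecture and equivalent weights. For this it suffices that the derivatives of $f$ and $\tilde f$ of orders $1,\dots,R$ agree at $\mathbf x_0$.*

(b) *If the weights have no nonzero quadratic symmetry, every competitor satisfies $\tilde z=Cz+b$ near $\mathbf x_0$, after relabeling, with $C$ as in (2.1). Hence (2.2) holds near $u_j(\mathbf x_0)$.*

(c) *If the weights have a nonzero quadratic symmetry, there is a competitor for which $\tilde z$ is not an affine function of $z$ on any neighborhood of $\mathbf x_0$.*

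The competitor need not satisfy (I)–(III). If both models are analytic on a connected open set, the identity in (b) extends to that set. The proof is in Section 4, and we turn now to the assumptions.

Assumption (III) takes the place of the exclusion of quadratic functions in the additive index model. It is an open condition, and it holds for almost all values of the derivatives. In particular, it holds for almost every polynomial of degree $R$. Some such condition is needed. For any increasing diffeomorphism $\phi$ of the line, $g(a,b)=\phi^{-1}(\phi(a)+\phi(b))$ satisfies

$$g(g(x_1,x_2),x_3)=g(x_1,g(x_2,x_3)).$$

With two arguments, the exceptions therefore already form an infinite-dimensional family.

Assumption (I) says that every output is used. If it fails, an output can be discarded after a change of basis. Assumption (II) excludes cases such as $h_1(x_1,x_2)+h_2(x_1)$, where one unit can absorb another. It does not ask the index spaces to be linearly independent, so $M$ may be much larger than $p$. When the $k_j$ are equal, it reduces generically to a simple condition on the weights. Let $V_j$ be the matrix with $V_jz=(u_j',y_j')'$, and let $U_j$ and $W_j$ be the row spaces of $A_j$ and $V_j$.

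**Proposition 1.** *Suppose that $k_j=\operatorname{rank}A_j=k$ for all $j\le M$, and that $U_l\not\subset W_j$ whenever $j<l\le M$. Then* (II) *holds for all values of the Jacobian matrices $S_j=Dh_j(u_j(\mathbf x_0))$ outside a proper algebraic set.*

**Proof.** Let $\mathcal L_m$ be the space of linear forms in $\mathbf x,y_1,\dots,y_m$. Substituting $S_mu_m$ for $y_m$ defines a linear map $\sigma_m:\mathcal L_m\to\mathcal L_{m-1}$, and $P_j(\mathbf x_0)=\sigma_1\cdots\sigma_MU_j$. Call $U\subset\mathcal L_m$ good if $\dim U\le k$, or if $\dim U=k+1$ and $U$ lies in none of $W_1,\dots,W_m$. We claim that, for generic $S_m$, the map $\sigma_m$ is injective on a given good $U$ and has a good image.

This is clear if $U\subset\mathcal L_{m-1}$. Otherwise let $U^0=U\cap\mathcal L_{m-1}$. Complete a basis of $U^0$ to one of $U$ by forms $v_a+\eta_a$, $a=1,\dots,e$, where $v_a\in\mathcal L_{m-1}$ and the $\eta_a$ are independent forms in $y_m$. Their images are $v_a+\xi_a$, and the $\xi_a\in U_m$ can be chosen freely. We may arrange that $v_1,\dots,v_g$ are independent modulo $U^0+U_m$ and that the other $v_a$ lie in $U^0+U_m$. The number $\dim(U^0+U_m)+g$ is at least $k$, with equality only if $U\subset W_m$. It is therefore at least $\dim U$. So the $\xi_a$ with $a>g$ can be chosen to make all the images independent modulo $U^0$. Moreover, if $\sigma_mU\subset W_j$ for all $S_m$, with $j<m$, then $U_m\subset W_j$, which is excluded. The claim follows.

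Thus $\sigma_1\cdots\sigma_M$ is generically injective on any given good subspace. Apply this to $U_j$, and to the span of $U_j$ and a vector of $U_l\setminus W_j$, where $l>j$. The latter space is good. Indeed, it is not contained in $W_j$; the inclusion $U_j\subset W_i$ is excluded for $i<j$; and for $i>j$ it would give $U_j\subset W_i\cap\mathcal L_{i-1}=U_i$, so that $U_i=U_j\subset W_j$. Hence $\dim P_j=k$ and $\dim(P_j+P_l)>k$. ∎

If $\operatorname{rank}A_j<k$, unit $j$ needs fewer arguments. If $U_l\subset W_j$, then $y_l$ is a function of $u_j$, and unit $l$ can be merged into unit $j$. In both cases, as when (I) fails, there is a less complex representation. So for models with a common $k$, Assumption (I) and the conditions of Proposition 1 are necessary and sufficient for (a) to hold generically. We do not classify models with unequal $k_j$ and nested index spaces.

Next consider *composition models*, in which $\mu=0$ and every row of every $A_j$ is a coordinate vector. Each unit then reads some of the variables $z_1,\dots,z_d$. The graph of the model has an arrow from each argument of a unit to each output of that unit. The variables other than the predictors and $f$ are called hidden. A hidden variable can always be replaced by an invertible smooth function of itself, so the question is whether anything more can happen. For a hidden output $v$ of unit $j$, let

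$$D(v)=\{w:\ w\text{ is an argument or output of unit }j,\text{ and every unit that reads }v\text{ reads }w\}.$$

**Theorem 2.** *The integer $R$ and the polynomials in Theorem 1 can be chosen so that the following also holds. Suppose that a composition model satisfies the assumptions of Theorem 1, and consider a competitor that is a composition model. Then the two graphs are isomorphic by a map that fixes the predictors. Moreover, some neighborhood of $\mathbf x_0$ has a dense open subset near each point of which, for one such isomorphism $\pi$,*

$$\tilde z_{\pi(v)}\ \text{ is a function of }\ \{z_w:w\in D(v)\}\quad\text{for every hidden }v. \tag{2.3}$$

*Conversely, if $w\in D(v)\setminus\{v\}$ and $t\in\mathbf R$, replacing $z_v$ by $z_v+tz_w$ gives a competitor with the same graph.*

The hidden variables are therefore locally identifiable up to univariate transformations exactly when $D(v)=\{v\}$ for all hidden $v$. In $h_2(h_1(x_1,x_2,x_3),x_3,x_4)$, for example, the hidden variable is determined only up to a transformation that may depend on $x_3$. If every unit has two arguments, (II) forces $D(v)=\{v\}$. A generic superposition of bivariate functions that satisfies (I) and (II) thus determines its graph and, locally, all its hidden variables.

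Finally, a Kolmogorov–Arnold network has layers of nodes, beginning with the $p$ predictors and ending with the single node $f$. Each node $l$ after the first layer takes the value $u_l=\sum_j\phi_{lj}(u_j)$, summed over the preceding layer. Every node $j$ other than $f$ is a unit with $k_j=1$ and $h_j=(\phi_{lj})_l$. Assumption (I) holds. If all layers but the last have at least two nodes, Proposition 1 gives (II) for generic $\phi_{lj}$.

**Corollary 1.** *Suppose that such a network, with at least two nodes in every layer but the last, satisfies the assumptions of Theorem 1. Let another $C^R$ network with the same widths compute $f$ near $\mathbf x_0$. Then, after a permutation within each hidden layer,*

$$\tilde u_l=\lambda_lu_l+\text{constant},\qquad \tilde\phi_{lj}(\tilde u_j)=\lambda_l\phi_{lj}(u_j)+\text{constant}$$

*near $\mathbf x_0$, with $\lambda_l\neq0$. If both networks are analytic on a connected open set containing $\mathbf x_0$, these identities hold throughout it.*

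A narrower network can be padded with zero functions. The case of one hidden layer therefore proves the generic uniqueness asserted in Conjecture 13 of Fronzi (2026a), and extends it to $p=2$.

## 3. Application

Identifiability makes it possible to decide from data which structure a regression function has. Because Theorem 1(a) uses only finitely many derivatives, it is stable under estimation error.

Fix $s$, a bound $\rho$, and a ball $O$ centered at $\mathbf x_0$. Let $\mathcal F$ be the class of models of size at most $s$ whose weights are bounded by $\rho$, and whose ridge functions are $C^{R+1}$ on their whole Euclidean spaces, with derivatives of orders $1,\dots,R+1$ bounded by $\rho$.

**Theorem 3.** *Suppose that the true model belongs to $\mathcal F$ and satisfies* (I)–(III). *There are $c,\gamma>0$, depending on this model, $\mathcal F$ and $O$, with the following property. If a model in $\mathcal F$ is no more complex and $\varepsilon=\|\tilde f-f\|_{L^2(O)}\le c$, then it has the true architecture up to relabeling, and its weights are within $\varepsilon^\gamma/c$ of weights equivalent to the true ones. If both are composition models, their graphs are isomorphic.*

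**Proof.** There are finitely many architectures, so fix one for the second model. Let $\xi$ collect its weights and the derivatives of orders $1,\dots,R$ of each $\tilde h_j$ at $\tilde u_j(\mathbf x_0)$. Then $\xi$ lies in a fixed cube, and the derivatives of $\tilde f-f$ of orders $1,\dots,R$ at $\mathbf x_0$ form a polynomial map $\Psi(\xi)$. Taylor's theorem on a ball of radius $\eta$, and the equivalence of norms on polynomials of degree $R$, give

$$\eta^{|\nu|}\,|\partial^\nu(\tilde f-f)(\mathbf x_0)|\le c_1(\eta^{-p/2}\varepsilon+\eta^{R+1}),\qquad |\nu|\le R.$$

Balancing the two terms yields $|\Psi(\xi)|\le c_2\,\varepsilon^{2/(2R+2+p)}$.

Each zero of $\Psi$ comes from a model with polynomial ridge functions, to which Theorem 1(a) applies. If the architecture is wrong, $\Psi$ has no zero, so $|\Psi|$ is bounded away from zero on the cube. This is impossible for small $\varepsilon$. If $\Psi$ has zeros in the cube, the Łojasiewicz inequality bounds the distance from $\xi$ to them by $c_3|\Psi(\xi)|^\beta$ for some $\beta>0$ (Bochnak, Coste and Roy (1998, Section 2.6)). This gives the bound on the weights.

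For composition models there are finitely many possible weights. Fix them and repeat the first argument. The isomorphism in Theorem 2 also uses only the derivatives up to order $R$ at $\mathbf x_0$; see Section 4.3. ∎

Let $\hat f$ be any estimator from $n$ observations with $\|\hat f-f\|_{L^2(O)}=o_P(\eta_n)$, where $\eta_n\to0$. Select a least complex model in $\mathcal F$ within distance $\eta_n$ of $\hat f$. With probability tending to one, the true model is a candidate. The selected model is then no more complex than the truth and lies within $2\eta_n$ of $f$. By Theorem 3, it has the correct architecture, and its weights are within $O(\eta_n^\gamma)$ of the true equivalence class. Any polynomial rate for $f$ thus gives a polynomial rate for the weights. If the truth and the candidates are composition models, the graph is recovered exactly with probability tending to one. We make no claim about the best $\gamma$ or the cost of the computation.

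## 4. Proof

The plan is to vary one ridge function while holding fixed every unit, in either model, whose index space does not contain that of the varied unit. Since nothing is assumed about the competitor, we construct these variations algebraically, as derivations.

The tools are classical. Algebraic differential equations were used as obstructions to superposition by Ostrowski (1920). The use of derivations and Lie derivatives of forms follows Johnson (1969) and Ax (1971). Removing terms by differentiating along level sets is Abel's method (see Pereira and Pirio (2015)). The quadratic symmetries are a first prolongation, in the sense of the theory of $G$-structures (Kobayashi (1972)).

### 4.1. Auxiliary lemmas

The first lemma lets us pass from power series to finitely many derivatives. A *constructible condition* is one built from polynomial equations over $\mathbf Q$ by finitely many logical connectives and quantifiers over $\mathbf C$.

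**Lemma 1.** *If a countable family of constructible conditions in countably many complex variables has no common solution, then some finite subfamily has none.*

**Proof.** Otherwise the compactness and Löwenheim–Skolem theorems give a solution in a countable algebraically closed field of characteristic zero. Such a field embeds in $\mathbf C$, and the embedding preserves the conditions by quantifier elimination (Marker (2002, Chapters 2 and 3)). ∎

A *formal model* has complex weights, $\mu=0$, and ridge functions that are complex formal power series without constant terms. Its variables $z$ are then power series in $\mathbf x$. In this subsection and in Steps 1–4 below, we consider two formal models with $f=\tilde f$. The second is no more complex than the first. The first satisfies (I), satisfies (II) at $\mathbf x_0=0$, and satisfies

(III\*) *for each $j$, the numbers $\partial^\nu h_{ja}(0)$, with $|\nu|\ge1$ and $a\le m_j$, are algebraically independent over $\mathbf Q$.*

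Let $K$ be the field of fractions of $\mathbf C[[\mathbf x]]$.

**Lemma 2.** *For each $j$, the components of $u_j$ and of all the $(\partial^\nu h_j)(u_j)$, $|\nu|\ge0$, are algebraically independent over $\mathbf C$.*

**Proof.** By (II), substituting $u_j$ for $t=(t_1,\dots,t_{k_j})$ is injective on $\mathbf C[[t]]$. It therefore suffices to treat $t$ and the series $\partial^\nu h_{ja}(t)$. Order these series first by $|\nu|$ and then lexicographically in $(\nu,a)$. Differentiation preserves this order.

Suppose that one of them, $v$, is algebraic over the field generated by $\mathbf C(t)$ and its predecessors. Its minimal polynomial involves finitely many complex numbers, which generate a field $K_0$, and the derivative of that polynomial is nonzero at $v$. Differentiating $i\ge1$ times in $t_1$ shows that $\partial_1^iv$ is a rational function over $K_0(t)$ of its own predecessors. So the number of derivatives of order at most $r$, minus their transcendence degree over $K_0(t)$, tends to infinity with $r$.

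On the other hand, evaluation at $0$ shows that the derivatives of positive order are algebraically independent over $\mathbf Q$. The difference is therefore at most $m_j+k_j+\operatorname{trdeg}_{\mathbf Q}K_0$, a contradiction. ∎

A *derivation* is a $\mathbf C$-linear map $\delta:K\to K$ that obeys the product rule. No continuity is required. In characteristic zero, the values of a derivation on an algebraically independent set can be prescribed freely. A *vector field* is a derivation of the special form $\sum_ic_i\,\partial/\partial x_i$, with $c_i\in K$.

Let $Q\subset K^p$ be spanned by linearly independent gradients $\nabla t_1,\dots,\nabla t_e$, with $t_a\in K$, and put

$$F_Q=\{\phi\in K:\nabla\phi\in Q\}.$$

This field plays the role of the functions of $t$. For $\phi\in F_Q$, define $\phi_a$ by $\nabla\phi=\sum_a\phi_a\nabla t_a$. Then $\phi_a\in F_Q$ and $\phi_{ab}=\phi_{ba}$. To see this, complete $t$ to $p$ elements with independent gradients. The dual vector fields $X_1,\dots,X_p$ commute, $F_Q$ is the common kernel of $X_{e+1},\dots,X_p$, and $\phi_a=X_a\phi$.

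We say that $\delta$ *respects* $Q$ if

$$\delta\phi=\sum_a\phi_a\,\delta t_a\qquad\text{for all }\phi\in F_Q. \tag{4.1}$$

Equivalently, $\delta$ agrees on $F_Q$ with some vector field. The derivations that respect $Q$ form a $K$-vector space containing the vector fields. By the symmetry of $\phi_{ab}$, this space is closed under the bracket $[\delta,\delta^*]=\delta\delta^*-\delta^*\delta$.

From now on, $P_j$ and $\tilde P_l$ denote the spans over $K$ of the gradients of the components of $u_j$ and $\tilde u_l$, and $F_j=F_{P_j}$. By (II), $\dim P_j=k_j$, and no $P_j$ contains another. Let $\mathcal D_j$ be the space of derivations that respect every index space, of either model, that does not contain $P_j$. It contains the vector fields and is closed under brackets. Write $S_j=(Dh_j)(u_j)$ and

$$\theta_j^\nu(\delta)=\delta\{(\partial^\nu h_j)(u_j)\}-\sum_b(\partial^{\nu+e_b}h_j)(u_j)\,\delta u_{jb},\qquad \theta_j(\delta)=\theta_j^0(\delta)=\delta y_j-S_j\,\delta u_j,$$

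where $e_b$ is the $b$th unit multi-index. One may think of $\theta_j(\delta)$ as the variation of $h_j$ under $\delta$. It vanishes if $\delta$ respects $P_j$, because vector fields obey the chain rule. The same holds for $\tilde\theta_l$ and $\tilde P_l$.

**Lemma 3.** *The values of $\delta\mathbf x$ and of all the $\theta_j^\nu(\delta)$ can be prescribed freely by a choice of $\delta\in\mathcal D_j$.*

**Proof.** For $\phi\in K$, let $\mathrm d\phi$ be the functional $\delta\mapsto\delta\phi$ on derivations, and let $\Omega$ be the $K$-span of these functionals. A vector field $X$ acts on $\Omega$ by $(L_X\omega)(\delta)=X(\omega(\delta))-\omega([X,\delta])$, so that

$$L_X(c\,\mathrm d\phi)=(Xc)\,\mathrm d\phi+c\,\mathrm d(X\phi).$$

For an index space $Q$ that does not contain $P_j$, let $\Omega_Q$ be the span of the forms $\omega_\phi=\mathrm d\phi-\sum_a\phi_a\,\mathrm dt_a$, $\phi\in F_Q$. Let $\Theta$ be the span of the components $\theta^\nu_{ja}$ of the $\theta_j^\nu$. These components are linearly independent by Lemma 2. Direct calculation gives

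$$L_X\omega_\phi=\sum_b(Xt_b)\,\omega_{\phi_b},\qquad L_X\theta^\nu_{ja}=\sum_b(Xu_{jb})\,\theta_{ja}^{\nu+e_b}. \tag{4.2}$$

In particular, $L_X$ preserves $\Omega_Q$ and $\Theta$.

Identify $\Theta$ with $K[\zeta_1,\dots,\zeta_{k_j}]^{m_j}$ by sending $\theta_{ja}^\nu$ to $\zeta^\nu$ in position $a$. If $Xu_j\ne0$, then $L_X$ multiplies the part of highest degree by the nonzero linear form $\sum_b(Xu_{jb})\zeta_b$. Hence $\omega,L_X\omega,L_X^2\omega,\dots$ are linearly independent for every nonzero $\omega\in\Theta$.

We claim that $\Theta\cap\sum_Q\Omega_Q=0$. If not, write a nonzero $\omega\in\Theta$ as $\omega_1+\dots+\omega_r$, with $\omega_i\in\Omega_{Q_i}$, where $r$ is as small as possible over all such $\omega$. Since $Q_r$ does not contain $P_j$, there is a vector field $X$ that annihilates $F_{Q_r}$ but not $u_j$. By (4.2), $\omega_r$ lies in a finite-dimensional space preserved by $L_X$. So some operator $\sum_ic_iL_X^i$, with $c_i\in K$ not all zero, annihilates $\omega_r$. It sends $\omega$ to a nonzero element of $\Theta$ that is a sum of $r-1$ terms of the same kind. This contradiction proves the claim.

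There is thus a $K$-linear functional $\ell$ on $\Omega$ that vanishes on every $\Omega_Q$ and has prescribed values on the $\theta^\nu_{ja}$. The derivation $\delta\phi=\ell(\mathrm d\phi)$ lies in $\mathcal D_j$. Adding a vector field adjusts $\delta\mathbf x$ and leaves each $\theta_j^\nu(\delta)$ unchanged. ∎

Let $\mathcal D=\sum_j\mathcal D_j$. Since $\theta_l$ vanishes on $\mathcal D_j$ for $l\neq j$, the vector $(\delta\mathbf x,\theta_1(\delta),\dots,\theta_M(\delta))$ takes all values on $\mathcal D$. It is obtained from $\delta z$ by a triangular matrix with unit diagonal. Therefore

$$\{\delta z:\delta\in\mathcal D\}=K^d. \tag{4.3}$$

Put $A_{lj}=A_lE_j'$. Solving the recursion $\delta y_j=\theta_j(\delta)+S_jA_j\,\delta z$ gives, for every derivation,

$$\delta f-\nabla f\cdot\delta\mathbf x=\sum_jw_j\theta_j(\delta),\qquad w_j=\sum A_{M+1,l_r}S_{l_r}\cdots A_{l_2l_1}S_{l_1}A_{l_1j}. \tag{4.4}$$

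The second sum is over all chains $j<l_1<\dots<l_r\le M$, and the empty chain contributes $A_{M+1,j}$. The same formula holds in the second model.

**Lemma 4.** *If $c\in F_j^{m_j}$ is nonzero, then $w_jc\neq0$.*

**Proof.** First regard the entries of $S_{j+1},\dots,S_M$ as indeterminates. By (I), $A_{l_1j}c\ne0$ for some $l_1>j$. If $l_1\le M$, then $S_{l_1}A_{l_1j}c\ne0$, and (I) applies again. Continuing, we reach $M+1$ along a chain whose term in $w_jc$ is nonzero. Different chains involve different sets of matrices $S_l$, so their terms cannot cancel. Thus $w_jc$ is a nonzero polynomial over $F_j$.

It remains to show that the actual entries are algebraically independent over $F_j$. Take a relation $\Pi=0$ of least degree, and an entry $\sigma$ of some $S_l$, $l>j$, that occurs in it. By Lemma 3, there is $\delta\in\mathcal D_l$ with $\delta\mathbf x=0$ for which every $\theta^\nu_{la}(\delta)$ is zero, except that the one corresponding to $\sigma$ equals one. Then $\delta z=0$, so $\delta$ annihilates $F_i$ for every $i\ne l$. It therefore annihilates the coefficients of $\Pi$ and all the entries other than $\sigma$, while $\delta\sigma=1$. Hence $\partial\Pi/\partial\sigma=0$ is a relation of lower degree, a contradiction. ∎

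### 4.2. Proof of Theorem 1

*Step 1: each unit must be reproduced.* Let $G_j$ be the set of units $l$ of the second model with $\tilde P_l\supset P_j$, and let $m_j^*$ be their total number of outputs. Suppose that $\tilde P_l=P_j$ for all $l\in G_j$; the set is allowed to be empty. We show that $m_j^*\ge m_j$.

Stack the $\tilde\theta_l$, $l\in G_j$, into $\tilde\theta$, and consider the $K$-vector space

$$\mathcal R_j=\{(\theta_j(\delta),\tilde\theta(\delta)):\delta\in\mathcal D_j\}\subset K^{m_j}\times K^{m_j^*}.$$

By Lemma 3, it projects onto $K^{m_j}$. By (4.4) for the two models, there is a row vector $\tilde w$ with $w_jc=\tilde w\tilde c$ for all $(c,\tilde c)\in\mathcal R_j$.

Let $X$ be a vector field with $Xu_j=0$. It annihilates $F_j$, so $[X,\delta]\phi=X(\delta\phi)$ for $\phi\in F_j$. The entries of $u_j,y_j,S_j$, and those of $\tilde u_l,\tilde y_l,\tilde S_l$ for $l\in G_j$, all lie in $F_j$. Replacing $\delta$ by $[X,\delta]$ thus shows that $\mathcal R_j$ is preserved when $X$ is applied coordinatewise.

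Any subspace preserved by all such $X$ has a basis with entries in $F_j$. Indeed, applying $X$ to a vector of its reduced echelon basis gives a vector of the subspace that vanishes at all pivots, and so is zero. Apply this to $\{c:(c,0)\in\mathcal R_j\}$. Its elements satisfy $w_jc=0$, so it is zero by Lemma 4. Hence $\mathcal R_j$ projects injectively into $K^{m_j^*}$, and $m_j^*\ge m_j$. If equality holds, $\mathcal R_j$ is the graph of an invertible matrix $T_j$ with entries in $F_j$.

*Step 2: matching the units.* We show by descending induction on $k$ that $\tilde N_k=N_k$, and that every unit of the second model with $k$ arguments has index space $P_j$ for some $j$ with $k_j=k$.

Assume this for all larger values. The ordering of the complexities then gives $\tilde N_k\le N_k$. Let $k_j=k$ and $l\in G_j$, so that $\tilde k_l\ge k$. If $\tilde k_l>k$, then $\tilde P_l$ is an index space of the first model that strictly contains $P_j$, contrary to (II). So $\tilde k_l=k$ and $\tilde P_l=P_j$. The sets $G_j$ with $k_j=k$ are therefore disjoint, and Step 1 gives

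$$\tilde N_k\ge\sum_{j:k_j=k}m_j^*\ge N_k.$$

Equality holds throughout, which completes the induction.

Now $\tilde M\le M$, and every $G_j$ is nonempty. So each $G_j$ consists of a single unit, which we relabel $j$. The architectures agree.

*Step 3: the weights.* Since $\tilde P_j=P_j$, we have $\nabla\tilde u_j=\Lambda_j\nabla u_j$, where $\Lambda_j$ is invertible with entries in $F_j$. Put $B_j=\tilde S_j\Lambda_j-T_jS_j$, and define $C$ by the first two equations of (2.1). We claim that

$$\delta\tilde u_j=\Lambda_j\,\delta u_j,\qquad \tilde\theta_j(\delta)=T_j\theta_j(\delta),\qquad \delta\in\mathcal D. \tag{4.5}$$

If $\delta\in\mathcal D_i$ with $i\ne j$, both identities hold because $\delta$ respects $P_j$. If $\delta\in\mathcal D_j$, the second is the definition of $T_j$. For the first, subtract a vector field so that $\delta\mathbf x=0$. In either model, taken in its own original order, $\delta$ then annihilates the outputs of all the units that precede unit $j$. Hence $\delta u_j=\delta\tilde u_j=0$.

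It follows from (4.5) that $\delta\tilde y_j=T_j\,\delta y_j+B_j\,\delta u_j$, that is,

$$\delta\tilde z=C\,\delta z,\qquad\delta\in\mathcal D. \tag{4.6}$$

Thus $\tilde A_jC\,\delta z=\Lambda_jA_j\,\delta z$ and $\tilde A_{M+1}C\,\delta z=\delta f=A_{M+1}\,\delta z$. By (4.3), all of (2.1) holds over $K$.

The equations (2.1) form a linear system in $(C,T_j,B_j,\Lambda_j)$ with complex coefficients. A parametrization of its complex solutions also parametrizes its solutions over $K$. The polynomial $\prod_j\det T_j\det\Lambda_j$ is therefore not identically zero in the parameters. So (2.1) has a complex solution with $T_j$ and $\Lambda_j$ invertible.

*Step 4: the ridge functions.* Keep the matrix $C$ over $K$ from Step 3. Let $v_j=V_jz$ and $J_j=(B_j,T_j)$, so that $\delta\tilde y_j=J_j\,\delta v_j$. Apply this identity to $\delta,\delta^*\in\mathcal D_j$ and to their bracket. The result is

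$$(\delta J_j)\,\delta^*v_j=(\delta^*J_j)\,\delta v_j.$$

On $\mathcal D_j$ the vector $\delta v_j$ takes all values: vector fields give any $\delta u_j$, and Lemma 3 gives any $\delta y_j$ with $\delta u_j=0$. So there is a symmetric bilinear map $H_j$ with $\delta J_j=H_j(\delta v_j,\cdot)$ on $\mathcal D_j$. The entries of $J_j$ and $v_j$ lie in $F_j$, where each member of $\mathcal D_i$, $i\neq j$, agrees with a vector field. The formula therefore holds on all of $\mathcal D$.

Define a symmetric bilinear map $\Gamma:K^d\times K^d\to K^d$ by $E_0\Gamma=0$ and $E_j\Gamma(a,b)=H_j(V_ja,V_jb)$. Then

$$\delta C=\Gamma(\delta z,\cdot),\qquad\delta\in\mathcal D. \tag{4.7}$$

If $b\in\mathbf C^d$ and $A_jb=0$, then $\tilde A_jCb=0$. Applying $\delta$ and using (4.3), we get $\tilde A_j\Gamma(\cdot,b)=0$. Likewise $\tilde A_{M+1}\Gamma=0$, because $\tilde A_{M+1}C$ is constant. By (2.1), the map $\Gamma^*=C^{-1}\Gamma$ satisfies

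$$E_0\Gamma^*=0,\quad A_{M+1}\Gamma^*=0,\quad A_j\Gamma^*=\Lambda_j^{-1}\tilde A_j\Gamma,\quad E_j\Gamma^*=T_j^{-1}(E_j\Gamma-B_jA_j\Gamma^*).$$

So $A_j\Gamma^*(\cdot,b)=0$ when $A_jb=0$, and $E_j\Gamma^*(\cdot,b)=0$ when $V_jb=0$. In other words, $a\mapsto\Gamma^*(a,a)$ is a quadratic symmetry with coefficients in $K$.

If there is no nonzero quadratic symmetry over $\mathbf C$, there is none over $K$, because the defining equations are linear. Then $\Gamma=0$. Taking $\delta=\partial/\partial x_i$ in (4.7) and (4.6) shows that $C$ is constant and that $\tilde z=Cz$. As $V_j$ has full row rank, $T_j$, $B_j$ and $\Lambda_j$ are constant too.

We also record that, with or without quadratic symmetries, $z_1,\dots,z_d$ are algebraically independent over $\mathbf C$. By (4.3), every partial derivative of a polynomial relation among them would again be a relation.

*Step 5: reduction to finitely many derivatives.* Fix $p$ and the two architectures; there are finitely many choices. Take as variables the weights of two formal models and the derivatives of their ridge functions at zero. A Taylor coefficient of $z$, $\tilde z$, $f$ or $\tilde f$ is a polynomial over $\mathbf Q$ in the weights and in the derivatives of at most the same order. Assumptions (I), (II) and (III\*), together with $f=\tilde f$, thus form a countable family $\mathcal H$ of constructible conditions.

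By the last paragraph of Step 4 and Lemma 1, there is an $r$ such that finitely many members of $\mathcal H$ imply:

(i) the Taylor polynomials of degree $r$ of the monomials of degree at most two in $z$ are linearly independent.

Fix this $r$. By Steps 2–4 and Lemma 1, finitely many members of $\mathcal H$ also imply the following constructible statements:

(ii) the two models have equivalent weights over $\mathbf C$;

(iii) if there is no nonzero quadratic symmetry, then, for some relabeling and some $C$ as in (2.1), the Taylor coefficients of $\tilde z-Cz$ vanish up to order $r+1$.

Let $R\ge r+1$ bound the orders of all derivatives in these finitely many conditions, over all choices of $p$ and architectures. Let $\Delta_{k,m}$ be the product of the polynomials from (III\*) that occur for units of type $(k,m)$.

Now take real $C^R$ models as in the theorem. Center $\mathbf x$, $z$ and $\tilde z$ at their values at $\mathbf x_0$, and replace each centered ridge function by its Taylor polynomial of degree $R$. The resulting formal models satisfy the finitely many conditions, so (i)–(iii) hold. The weights are real, so the argument at the end of Step 3 turns a complex solution of (2.1) into a real one. This proves (a).

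Assumptions (II) and (III) are open, so (i) and (iii) hold with $\mathbf x_0$ replaced by any $\mathbf x$ in a small ball around it. Suppose that there is no nonzero real quadratic symmetry, and hence no complex one. Let $\phi$ be a coordinate of $\tilde z$, and put $z_0=1$. For each $\mathbf x$ in the ball there are numbers $c_a(\mathbf x)$ with

$$\partial^\nu\phi(\mathbf x)=\sum_{a=0}^dc_a(\mathbf x)\,\partial^\nu z_a(\mathbf x),\qquad|\nu|\le r+1.$$

By (i), the equations with $|\nu|\le r$ determine the $c_a$, which are therefore real and continuously differentiable. Differentiate these equations and compare with those of the next order. This gives $\sum_a(\partial c_a/\partial x_i)\,\partial^\nu z_a=0$ for $|\nu|\le r$. By (i) again, the $c_a$ are constant. The affine relation at $\mathbf x_0$ thus holds on the whole ball, which proves (b).

*Step 6: necessity.* Let $q\ne0$ be a quadratic symmetry, and let $\Phi_t$ be the local flow of $\dot z=q(z)$. The flow fixes $E_0z$ and $A_{M+1}z$. Both $A_jz$ and $V_jz$ obey autonomous equations, so

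$$A_j\Phi_t(z)=\psi_{j,t}(A_jz),\qquad E_j\Phi_t(z)=\chi_{j,t}(A_jz,E_jz),$$

where the maps are analytic and $\psi_{j,t}$ is a local diffeomorphism. For small $t$, keep the weights and define

$$\tilde h_j(\psi_{j,t}(u))=\chi_{j,t}(u,h_j(u)).$$

This is a competitor with $\tilde z=\Phi_t(z)$ near $\mathbf x_0$.

Suppose that $\tilde z$ were affine in $z$ near $\mathbf x_0$ for every small $t$. The Taylor polynomials of degree $r$ of its coordinates would lie in the span of those of $1,z_1,\dots,z_d$. Differentiating at $t=0$ gives the same for $q(z)$, contrary to (i). This proves (c). ∎

### 4.3. Proof of Theorem 2

Consider formal composition models, and the matrix $C$ over $K$ from Step 3. Each $T_j$ is invertible, so its determinant has a nonzero term. There is therefore a bijection $\pi$ of the variables that fixes the predictors, matches the outputs of the two units labeled $j$, and has $C_{\pi(v),v}\ne0$ for all $v$.

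Suppose that unit $l$ of the second model reads $\pi(v)$. By (2.1), row $\pi(v)$ of $C$ is a row of $\Lambda_lA_l$, so it is supported on the arguments of unit $l$ of the first model. In particular, that unit reads $v$. Both units have $k_l$ distinct arguments, since $\dim\tilde P_l=k_l$. So $\pi$ maps one set of arguments onto the other. The same reasoning with $A_{M+1}$ matches $f$ with $\tilde f$. Thus $\pi$ is an isomorphism of the graphs.

If $v$ is a hidden output of unit $j$, row $\pi(v)$ of $C$ is also a row of $T_jE_j+B_jA_j$. It is therefore supported on $D(v)$. By (4.6),

$$\nabla\tilde z_{\pi(v)}\in\operatorname{span}\{\nabla z_w:w\in D(v)\}. \tag{4.8}$$

By (I), some unit reads $v$, and hence reads all of $D(v)$. By (II), the gradients on the right of (4.8) are then independent at the origin. So (4.8) is expressed by the vanishing of minors, and it remains true on evaluation at the origin.

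The existence of an isomorphism satisfying (4.8) at the origin is a constructible statement, which we add to (i)–(iii) in Step 5 for composition models. For real $C^R$ models it then holds at $\mathbf x_0$ as soon as the derivatives up to order $R$ agree there. For a competitor it holds at every point of a ball around $\mathbf x_0$. The set on which a given $\pi$ works is closed in the ball. Finitely many such sets cover the ball, so their interiors have dense union. On each interior, (4.8) and the implicit function theorem give (2.3) locally.

For the converse, $z_v+tz_w$ is a function of $u_j$, so unit $j$ can return it in place of $z_v$. Every unit that reads it also reads $z_w$, and can recover $z_v$. ∎

### 4.4. Proof of Corollary 1

The spaces $W_j$ of the nodes in one layer involve disjoint sets of coordinates of $z$. Let $q$ be a quadratic symmetry, and write $q_{lj}(V_jz)$ for its component on the edge from $j$ to $l$. Then

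$$\sum_jq_{lj}(V_jz)=c_l(A_lz)^2$$

for some $c_l$, with $c_l=0$ when $l$ is the final node. The left side has no cross terms between different $j$. Since $l$ has at least two predecessors, $c_l=0$, and so every $q_{lj}=0$. Theorem 1(b) now gives $\tilde z=Cz+b$.

The matching of units fixes the predictors, because $E_0C=E_0$. Suppose that it preserves the layers up to the $r$th. Let a node in layer $r+1$ of the second network be matched with node $l$ of the first. Then $\Lambda_lA_l=\tilde A_lC$ lies in the sum of the $W_j$ over layer $r$. This puts $l$ in layer $r$ or $r+1$, and layer $r$ is already matched. By induction, all layers are preserved.

Finally, each side of $\tilde A_lC=\Lambda_lA_l$ is a sum over the edges into $l$, with the $j$th term in $W_j$; here $\Lambda_l=1$ for the final node. These spaces are independent, so the terms agree one by one. This gives the stated identities with $\lambda_l=\Lambda_l$. In the analytic case they extend by analytic continuation. ∎
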